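# Exact minimax bounds for local linear M-estimation with strongly mixing spatial errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much can be gained over the local linear M-estimator of Chen and Zhang (2009) in the planar fixed-design model. Let the errors be stationary and summably mixing, with strong mixing coefficient at most $a<1/4$ between any two disjoint sets. For every marginal law and every square-integrable score, the worst long-run variance is exactly $\tan^2(\pi/4+\pi a)$ times the variance. Suppose that the marginal ranges over a class for which the convex loss is minimax in Huber's sense. Then the estimator, with a suitable kernel and bandwidth, is asymptotically minimax with the exact constant among all estimators, even those that know the law of the errors. Accuracy is measured by quantiles of the error at a point, over a second-order Taylor class. For a general bound on the mixing coefficients, we find the worst variance up to absolute constants. Over their natural classes of marginals, least squares then remains exactly minimax and least absolute deviation is within a factor $(\pi/2)^{1/3}$.

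**Keywords** Fixed-design model · Gaussian noise stability · Least favourable random field · Local linear M-estimator · Minimax lower bound · Strongly mixing random fields

## 1 Introduction

Data on a planar grid arise in imaging, agriculture and remote sensing. Their errors are usually dependent and often contain outliers, and a parametric form for the trend is seldom available. Hallin et al. (2004), El Machkouri and Stoica (2010), Lu et al. (2014) and others have proved limit theorems for particular smoothers of such data. Here we ask whether any other estimator could do better.

For $\mathbf n=(n_1,n_2)$, write $|\mathbf n|=n_1n_2$, $\Lambda_{\mathbf n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ and $x_i=(i_1/n_1,i_2/n_2)$. We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i\in\Lambda_{\mathbf n},\tag{1.1}$$

where $\{\varepsilon_i,\ i\in\mathbf Z^2\}$ is strictly stationary. Limits are taken along a fixed sequence with $n_1,n_2\to\infty$ and $n_1/n_2$ bounded away from $0$ and $\infty$.

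Let $\mathcal B(S)=\sigma(\varepsilon_i,\ i\in S)$, let $d$ be the Euclidean distance, and put

$$\alpha(t)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal B(S),\ B\in\mathcal B(T),\ d(S,T)\ge t\}.\tag{1.2}$$

The sets may be infinite and interlaced, so $\alpha(1)$ is a supremum over all pairs of disjoint sets. Always $\alpha\le1/4$. We call the field finitely dependent if $\alpha(t)=0$ for large $t$.

Chen and Zhang (2009) studied (1.1) under a bound $\alpha\le\varphi$. Their Theorem 3.2 gives a normal limit for the local linear M-estimator with a convex loss $\rho$ and score $\psi=\rho'$. The errors enter its covariance through the factor

$$\sigma^2(P)=A_F^{-2}\sum_{j\in\mathbf Z^2}E\psi(\varepsilon_0)\psi(\varepsilon_j),\tag{1.3}$$

where $F$ is the marginal law and $A_F$ is the slope of $z\mapsto E\psi(\varepsilon_0+z)$ at zero. The estimator makes no use of the dependence. One might therefore expect to improve it by changing the loss, by prewhitening, or by using a joint likelihood.

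For independent errors, the minimax loss was found by Huber (1964). Under dependence the answer varies with the model. Portnoy (1977), Moustakides and Thomas (1984) and Zamar (1990) obtained scores that differ from the independent-data solution. The closest work in spirit is Sadowsky (1986), who bounded the correlations between functions of two observations, so that the worst long-run variance is proportional to the marginal variance. Hu and Wiens (2026) bound the covariance matrix of the scores in a related design problem. These papers compare procedures built from a function of one observation at a time. For independent Gaussian errors, exact optimality among all estimators, for quantile criteria, goes back to Donoho (1994); see also Armstrong and Kolesár (2018). We know of no exact lower bound for all estimators over a class defined by (1.2).

We prove such a bound for summably mixing fields with $\alpha(1)\le a<1/4$. If the loss is minimax in Huber's sense for the class of marginals, the estimator of Chen and Zhang attains it. Dependence multiplies Huber's minimax variance by $\tan^2(\pi/4+\pi a)$ and leaves the optimal loss unchanged. For a general function $\varphi$ we obtain bounds that agree for least squares and differ by an explicit factor for least absolute deviation.

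The upper bounds rest on inequalities of Bradley (1992, 1993). The main work is the lower bound. It needs a field with a prescribed marginal, an exactly controlled coefficient $\alpha(1)$, and the least possible information about $m$. We tilt independent errors by a weak, slowly varying, hidden Gaussian field. We then control its mixing coefficient by a variant of Borell's (1985) noise stability theorem.

Section 2 describes the estimator and the assumptions. Section 3 states the results, and Section 4 proves them. Three quoted results are collected in the Appendix.

## 2 Local linear M-estimator and assumptions

Fix $x_0\in(0,1)^2$. For a bandwidth $h$, put $u_i=(x_i-x_0)/h$ and $\tilde u_i=(1,u_i^\top)^\top$. The estimator $\widehat m$ of $m(x_0)$ is the first coordinate of any measurable minimizer over $t\in\mathbf R^3$ of

$$\sum_{i\in\Lambda_{\mathbf n}}\rho(Y_i-t^\top\tilde u_i)K(u_i),\qquad K(u)=\frac2\pi(1-\|u\|^2)_+.\tag{2.1}$$

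We use the following assumptions.

**(B1)** For a fixed $L>0$, $m$ belongs to the class $\mathcal M$ of functions that are differentiable at $x_0$ and satisfy
$$|m(x)-m(x_0)-m'(x_0)^\top(x-x_0)|\le L\|x-x_0\|^2/2,\qquad x\in[0,1]^2.$$

**(B2)** The loss $\rho$ is convex, $\psi$ is a nondecreasing version of its derivative, and $\mathcal F$ is a set of distributions. If $\varepsilon$ has law $F\in\mathcal F$, then $E\psi(\varepsilon)=0$, $E\psi^2(\varepsilon)<\infty$ and, as $z\to0$,
$$E\psi(\varepsilon+z)=A_Fz+o(z)\ \text{ with }A_F>0,\qquad E[\psi(\varepsilon+z)-\psi(\varepsilon)]^2\to0.$$
We write $v(F)=E\psi^2(\varepsilon)/A_F^2$.

**(B3)** The function $\varphi:[1,\infty)\to[0,1/4]$ is nonincreasing and not identically $1/4$. The law $P$ of the errors belongs to the class $\mathcal P(\varphi,\mathcal F)$ of stationary fields with marginal in $\mathcal F$, $\alpha\le\varphi$ and $\sum_kk\alpha(k)<\infty$. When $\varphi\equiv a$ we write $\mathcal P(a,\mathcal F)$.

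**(B4)** The function $f_0=e^{-\rho}/\int e^{-\rho}$ is the density of some $F_0\in\mathcal F$. Moreover $v(F)\le1/I$ for all $F\in\mathcal F$, where $I=\int\psi^2f_0$ is the Fisher information of $f_0$.

*Remark 2.1* The class in (B1) is that of Sacks and Ylvisaker (1978) and Fan (1993). Condition (B2) consists of (A5) of Chen and Zhang and the second-moment parts of their (A6) and (A7). Their (A8) implies the summability in (B3), which makes (1.3) absolutely convergent by Lemma 4.1. Thus $\mathcal P(a,\mathcal F)$ contains every field with marginal in $\mathcal F$ that their theorem covers with $\varphi(1)\le a$. Condition (B4) is Huber's saddle-point condition for independent data.

We measure accuracy as in Huber (1968). Fix $\beta\in(0,1/2)$ and let $z_\beta=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function. For any sequence $T=(T_{\mathbf n})$ of measurable functions of the data, let $q(T,P)$ be the infimum of the numbers $q>0$ such that

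$$\limsup_{\mathbf n}\ \sup_{m\in\mathcal M}\ \max_{\pm}\ P_m\big\{\pm(T_{\mathbf n}-m(x_0))>q|\mathbf n|^{-1/3}\big\}\le\beta.\tag{2.2}$$

This is the smallest margin that turns $T$ into upper and lower confidence bounds of level $1-\beta$. Finally, put

$$Q(\sigma^2)=\Big(\frac{3Lz_\beta^2\sigma^2}{2\pi}\Big)^{1/3},\qquad h(\sigma^2)=\Big(\frac{12z_\beta^2\sigma^2}{\pi L^2|\mathbf n|}\Big)^{1/6}.\tag{2.3}$$

## 3 Main results

We begin with the largest possible effect of dependence on (1.3).

**Theorem 3.1** *Let $0\le a<1/4$. For every distribution $F$ and every measurable $\psi$ with $\int\psi\,dF=0$ and $\int\psi^2dF<\infty$,*

$$\sup_{P\in\mathcal P(a,\{F\})}\ \sum_{j\in\mathbf Z^2}E\psi(\varepsilon_0)\psi(\varepsilon_j)=\tan^2\Big(\frac\pi4+\pi a\Big)\int\psi^2dF.$$

*The supremum is approached by finitely dependent fields.*

The main theorem says that no estimator avoids this loss.

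**Theorem 3.2** *Assume (B2) and (B4), and let $0\le a<1/4$. Put $\sigma_*^2=\tan^2(\pi/4+\pi a)/I$, and let $\widehat m$ have bandwidth $h(\sigma_*^2)$. Then*

$$\sup_{P\in\mathcal P(a,\mathcal F)}q(\widehat m,P)=\sup_{P\in\mathcal P(a,\mathcal F)}\ \inf_T\ q(T,P)=Q(\sigma_*^2).\tag{3.1}$$

*The second supremum is approached by finitely dependent fields with marginal $F_0$.*

The infimum in (3.1) is taken after $P$ is chosen, so the competing estimator may know the whole law of the errors. It follows that $\inf_T\sup_Pq(T,P)=Q(\sigma_*^2)$ as well.

For general $\varphi$, let $\kappa(\varphi)$ be the supremum of $\sum_jEX_0X_j$ over stationary fields $X$ with mean $0$, variance $1$, $\alpha\le\varphi$ and $\sum_kk\alpha(k)<\infty$.

**Theorem 3.3** *Let $\varphi$ be as in (B3).*

*(i) There is an absolute constant $C$ such that*
$$C^{-1}\le\kappa(\varphi)\sum_{k=1}^\infty\frac{(1/4-\varphi(k))^2}{k^3}\le C.$$

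*(ii) Assume (B2). Suppose that $v(F)\le v<\infty$ on $\mathcal F$ and that $\mathcal F$ contains $N(0,w)$, $w>0$. Let $\widehat m$ have bandwidth $h(\kappa(\varphi)v)$. Then, with suprema over $\mathcal P(\varphi,\mathcal F)$,*
$$Q(\kappa(\varphi)w)\le\sup_P\inf_Tq(T,P)\le\sup_Pq(\widehat m,P)\le Q(\kappa(\varphi)v).$$

*Remark 3.1* As in Huber's theorem, the supremum over error laws is taken after the limit in $\mathbf n$. The results concern the worst case, and improvement at a particular field remains possible. For nonconstant $\varphi$ and nonquadratic loss, we do not determine the exact minimax constant.

*Example 3.1* Let $\rho(z)=z^2/(2v)$, and let $\mathcal F$ be the laws with mean zero and variance at most $v$. Theorem 3.3 applies with $w=v$. Hence local linear least squares is exactly minimax for every $\varphi$.

*Example 3.2* For $0<p<1$ and $A>0$, let $\mathcal F=\{F:F(0)=p,\ F'(0)\ge A\}$ and
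$$\rho(z)=\frac{A}{p(1-p)}\,z\,(p-\mathbf 1\{z<0\}).$$
Then (B2) and (B4) hold with $f_0=Ae^{-\rho}$ and $1/I=p(1-p)/A^2$. So local linear quantile regression is exactly minimax over $\mathcal P(a,\mathcal F)$.

When $p=1/2$, the class contains $N(0,1/(2\pi A^2))$, and $v/w=\pi/2$. For every $\varphi$, least absolute deviation is therefore within the factor $(\pi/2)^{1/3}<1.17$ of the minimax margin.

*Example 3.3* For $0<\epsilon<1$, let $\mathcal F=\{(1-\epsilon)\Phi+\epsilon H:H\text{ symmetric}\}$. Let $\psi(z)=\max\{-k,\min(k,z)\}$, where $2\Phi'(k)/k-2\Phi(-k)=\epsilon/(1-\epsilon)$. By Huber (1964), (B4) holds with $I=(1-\epsilon)(2\Phi(k)-1)$. Thus Huber's estimator is exactly minimax under contamination and dependence together, and its tuning constant $k$ does not depend on $a$.

*Example 3.4* Let $\rho$ be any convex loss that tends to infinity in both directions and has at most polynomial growth. Then $f_0$ has exponential tails. Differentiating $\int\psi(x)f_0(x-z)\,dx$ shows that $F_0$ satisfies (B2) with $A_{F_0}=I$, so $v(F_0)=1/I$. Theorem 3.2 therefore applies to the class of all $F$ that satisfy (B2) and $v(F)\le1/I$.

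## 4 Proofs

Throughout, $N=|\mathbf n|h^2$ and $h=c|\mathbf n|^{-1/6}$ for some $c>0$. Thus $n_kh\to\infty$, $\sqrt N=c|\mathbf n|^{1/3}$ and $h^2=c^3/\sqrt N$. The letter $C$ denotes a constant that may change from line to line.

The first lemma is due to Bradley (1992, 1993). We repeat his arguments because the exact constants matter.

**Lemma 4.1** *Let a stationary field have $\alpha(t)\to0$, and put $r_t=\sin(2\pi\alpha(t))$.*

*(a) If $S,T$ are finite and $d(S,T)\ge t$, then square-integrable variables measurable for $\mathcal B(S)$ and $\mathcal B(T)$ have correlation at most $r_t$ in absolute value.*

*(b) Let $Z_1,\dots,Z_p$ be centred, square-integrable functions of the field on finite sets at mutual distances at least $t$. For every choice of signs,*
$$(1-r_t)E\Big(\sum Z_l\Big)^2\le(1+r_t)E\Big(\sum\pm Z_l\Big)^2.\tag{4.1}$$
*Consequently $(1-r_t)E(\sum Z_l)^2\le(1+r_t)\sum EZ_l^2$.*

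*Proof* (a) Standardize the two variables and let $r$ be their correlation. Translate the pair by $(lD,0)$ for $l=1,\dots,p$. For large $D$, the union of the translates of $S$ is at distance at least $t$ from the union of the translates of $T$. As $D\to\infty$, the $p$ pairs converge in law to independent copies.

Letting $D\to\infty$ and then $p\to\infty$, the two normalized sums converge to a standard normal pair with correlation $r$. The events that these normal variables are positive have covariance $\arcsin(r)/(2\pi)$. Hence $|\arcsin r|\le2\pi\alpha(t)$.

(b) Let $Z^+$ and $Z^-$ be the sums of the terms carrying each sign. By (a), $2|EZ^+Z^-|\le r_t[E(Z^+)^2+E(Z^-)^2]$, which gives (4.1). Averaging (4.1) over all signs gives the last claim. ∎

Choose an integer $k$ with $r_k<1$ and split $\mathbf Z^2$ into the cosets of $k\mathbf Z^2$. Part (b) then gives, for arbitrary functions $g_i$ and any finite sum,

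$$\operatorname{Var}\sum_ig_i(\varepsilon_i)\le C\sum_iEg_i^2(\varepsilon_i).\tag{4.2}$$

**Lemma 4.2** *Let $X$ be stationary and centred, with finite variance and $\sum k\alpha(k)<\infty$. If $b$ is continuous with compact support, then*
$$N^{-1/2}\sum_ib(u_i)X_i\xrightarrow{d}N\Big(0,\ \|b\|_2^2\sum_jEX_0X_j\Big).$$

*Proof* By Lemma 4.1(a), the covariances are summable and Lemma A applies. This proves the assertion for the indicator of a rectangle. Sums over finitely many disjoint closed rectangles are asymptotically independent, because their lattice distances tend to infinity. So the assertion holds for linear combinations of their indicators. These approximate $b$ in $L^2$, and (4.2) controls the error. ∎

**Lemma 4.3** *Assume (B2) and (B3). If $\sigma^2(P)\le\sigma^2$, $\sigma>0$ and $h=h(\sigma^2)$, then $q(\widehat m,P)\le Q(\sigma^2)$.*

*Proof* Take any sequence $m=m_{\mathbf n}\in\mathcal M$. Put $K_i=K(u_i)$ and
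$$z_i=m(x_i)-m(x_0)-m'(x_0)^\top(x_i-x_0),$$
so that $|z_i|\le Lc^3\|u_i\|^2/(2\sqrt N)$. Let $D(\varepsilon,z)=\rho(\varepsilon+z)-\rho(\varepsilon)-z\psi(\varepsilon)$. Convexity gives $0\le D\le|z|\,|\psi(\varepsilon+z)-\psi(\varepsilon)|$. By (B2),
$$ED=A_Fz^2/2+o(z^2),\qquad ED^2=o(z^2).$$

For fixed $t\in\mathbf R^3$, set $y_i=t^\top\tilde u_i/\sqrt N$. The centred criterion is
$$\sum K_i[\rho(\varepsilon_i+z_i-y_i)-\rho(\varepsilon_i+z_i)]=-\sum K_iy_i\psi(\varepsilon_i)+\sum K_i[D(\varepsilon_i,z_i-y_i)-D(\varepsilon_i,z_i)].$$
The last sum has mean $\frac12A_F\sum K_i(y_i^2-2y_iz_i)+o(1)$, and its variance tends to zero by (4.2). So the criterion equals $\frac12A_Ft^\top\mathbf Ut-A_Ft^\top W_{\mathbf n}+o_P(1)$, where
$$\mathbf U=\int K(u)\,\tilde u\tilde u^\top du,\qquad W_{\mathbf n}=N^{-1/2}\sum K_i\tilde u_i\Big(\frac{\psi(\varepsilon_i)}{A_F}+z_i\Big)=O_P(1).$$
The matrix $\mathbf U$ is positive definite with first row $(1,0,0)$. By Lemma C, $\sqrt N(\widehat m-m(x_0))$ equals the first coordinate of $W_{\mathbf n}$ up to $o_P(1)$.

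Now $\int K^2=4/(3\pi)$ and $\int K\|u\|^2=1/3$. The random part of this coordinate tends to $N(0,4\sigma^2(P)/(3\pi))$ by Lemma 4.2. Its deterministic part is at most $Lc^3/6+o(1)$ in absolute value. Since the sequence $m_{\mathbf n}$ was arbitrary,
$$q(\widehat m,P)\le\frac{Lc^2}6+\frac{2z_\beta\sigma}{c\sqrt{3\pi}}.$$
For $c^6=12z_\beta^2\sigma^2/(\pi L^2)$, the right side is $Lc^2/2=Q(\sigma^2)$. ∎

We turn to lower bounds. For a Lipschitz function $b$ with compact support, put $\delta_i=N^{-1/2}b(u_i)$. Let $\Delta_{\mathbf n}$ be the total variation distance between the laws of $(\varepsilon_i)_{i\in\Lambda_{\mathbf n}}$ and $(\varepsilon_i+\delta_i)_{i\in\Lambda_{\mathbf n}}$. We say that $P$ has *information at most $J$* if, for all such $b$ and all $c>0$,

$$\limsup\Delta_{\mathbf n}\le2\Phi(\sqrt J\,\|b\|_2/2)-1.\tag{4.3}$$

**Lemma 4.4** *If $P$ has information at most $J>0$, then $q(T,P)\ge Q(1/J)$ for every $T$.*

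*Proof* Let $q<Q(1/J)$, and choose $c$ with $q<Lc^2/2<Q(1/J)$. The functions $m_\pm(x)=\pm\frac L2(h^2-\|x-x_0\|^2)_+$ belong to $\mathcal M$. Their difference corresponds to $b(u)=Lc^3(1-\|u\|^2)_+$, and
$$\sqrt J\,\|b\|_2/2=Lc^3\sqrt{\pi J/12}<z_\beta.$$
By (4.3),
$$\liminf\,[P_{m_+}(T_{\mathbf n}\le0)+P_{m_-}(T_{\mathbf n}>0)]\ge1-\limsup\Delta_{\mathbf n}>2\beta.$$
Since $m_\pm(x_0)=\pm\frac12Lc^2|\mathbf n|^{-1/3}$, condition (2.2) fails for $q$. ∎

The next lemma is the tool for bounding mixing coefficients. Its proof adapts the gradient estimate of Bakry and Ledoux (1996) and the semigroup proof of Borell's theorem by Mossel and Neeman (2015). The point is that only the sum of the two matrices is constrained.

**Lemma 4.5** *Let $\xi$ be standard normal in $\mathbf R^p$. Let $\mathbf C,\mathbf D$ be positive semidefinite matrices with $\mathbf C+\mathbf D\le s\mathbf I$. Suppose that, for all $x$ and $w$,*
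$$|U(x+w)-U(x)|^2\le w^\top\mathbf Cw,\qquad|V(x+w)-V(x)|^2\le w^\top\mathbf Dw.$$
*Then*
$$|\operatorname{Cov}(\Phi(U(\xi)),\Phi(V(\xi)))|\le\frac1{2\pi}\arcsin\frac s{s+2}.$$

*Proof* By truncation we may take $U,V$ bounded. By enlarging $\mathbf D$ we may take $\mathbf C+\mathbf D=s\mathbf I$. Define $U_t$ by $\Phi(U_t(x))=E\Phi(U(x+\sqrt t\,\xi))$, and define $V_t$ likewise.

We first bound the gradients. The Neyman–Pearson lemma gives, for a standard normal vector $\zeta$ and a Borel set $G$,
$$P(\zeta+w\in G)\le\Phi\big(\Phi^{-1}(P(\zeta\in G))+\|w\|\big).\tag{4.4}$$
Let $Z$ be standard normal and independent of $\xi$, and let $G=\{(z,y):z\le U(x+\sqrt t\,y)\}$. Then $\Phi(U_t(x))=P((Z,\xi)\in G)$. For $w=w_1+w_2$, the hypothesis on $U$ gives
$$\Phi(U_t(x+w))\le P\big((Z-(w_1^\top\mathbf Cw_1)^{1/2},\ \xi+w_2/\sqrt t)\in G\big).$$
Take $w_1=(\mathbf I+t\mathbf C)^{-1}w$ and apply (4.4). We obtain
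$$|U_t(x+w)-U_t(x)|^2\le w^\top\mathbf C_tw,\qquad\mathbf C_t=\mathbf C(\mathbf I+t\mathbf C)^{-1}.$$
Thus $\nabla U_t=\mathbf C_t^{1/2}e$ with $\|e\|\le1$, and similarly for $V_t$. The matrices $\mathbf C$ and $\mathbf D$ commute, and $\gamma(y)=y/(1+ty)$ is concave. Therefore
$$\nabla U_t\cdot\nabla V_t\le\max_{0\le y\le s}\sqrt{\gamma(y)\gamma(s-y)}\le\gamma(s/2)=\frac s{2+ts}.\tag{4.5}$$

Let $\Phi_2(x,y;r)$ and $\phi_2(x,y;r)$ be the distribution function and density of a standard normal pair with correlation $r$. They satisfy
$$\partial_r\Phi_2=\partial_{xy}\Phi_2=\phi_2,\qquad\partial_{xx}\Phi_2=-x\,\partial_x\Phi_2-r\phi_2,$$
and symmetrically in $y$. The heat equation for $\Phi(U_t)$ reads $(\partial_t-\frac12\Delta)U_t=-\frac12U_t\|\nabla U_t\|^2$.

Put $r(t)=ts/(2+ts)$ and $H_t=\Phi_2(U_t,V_t;r(t))$. The chain rule gives
$$\begin{aligned}(\partial_t-\tfrac12\Delta)H_t&=\phi_2\Big[r'+\frac r2\big(\|\nabla U_t\|^2+\|\nabla V_t\|^2\big)-\nabla U_t\cdot\nabla V_t\Big]\\&\ge\phi_2\big[r'-(1-r)\nabla U_t\cdot\nabla V_t\big]\ge0.\end{aligned}$$
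The last step uses (4.5) and $r'=(1-r)s/(2+ts)$.

All derivatives are bounded for $t$ away from zero, and $U_t\to U$, $V_t\to V$ uniformly as $t\to0$. Hence $t\mapsto EH_t(\sqrt{1-t}\,\xi)$ is continuous and nondecreasing on $[0,1]$. Comparing its end values, and using $\phi_2\le1/(2\pi\sqrt{1-r^2})$, we get
$$E\Phi(U)\Phi(V)\le\Phi_2(U_1(0),V_1(0);r(1))\le E\Phi(U)\,E\Phi(V)+\frac{\arcsin r(1)}{2\pi}.$$
Replacing $V$ by $-V$ gives the other bound. ∎

We record a form of Borell's theorem that follows from the lemma. Suppose that two jointly Gaussian vectors have canonical correlations at most $r$. Then events $A,B$ determined by them satisfy

$$|P(A\cap B)-P(A)P(B)|\le\arcsin(r)/(2\pi).\tag{4.6}$$

Only $r<1$ and nontrivial events need attention. After adding independent coordinates, write the vectors in canonical form as $\mathbf R^{1/2}\xi+(\mathbf I-\mathbf R)^{1/2}\xi'$ and $\mathbf R^{1/2}\xi+(\mathbf I-\mathbf R)^{1/2}\xi''$. Here $\xi,\xi',\xi''$ are independent standard normal vectors and $0\le\mathbf R\le r\mathbf I$. By (4.4), Lemma 4.5 applies to $\Phi^{-1}(P(A\mid\xi))$ and $\Phi^{-1}(P(B\mid\xi))$ with $\mathbf C=\mathbf D=\frac r{1-r}\mathbf I$. This gives (4.6).

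We now construct the least favourable fields. Let $M_R$ be the averaging operator
$$(M_Rw)_i=R^{-2}\sum_{j\in i+\{0,\dots,R-1\}^2}w_j.$$
It is a contraction on $\ell^2(\mathbf Z^2)$, and $|(M_Rw)_i|\le\|w\|/R$.

Fix a law $F$, a bounded measurable $g$ with $\int g\,dF=0$ and $\int g^2dF=1$, and a number $s\ge0$. Let $R>4\|g\|_\infty^2$ be an integer, and let $\xi_j$, $j\in\mathbf Z^2$, be independent standard normal variables. Put
$$\theta=\sqrt s\,M_R\xi,\qquad\eta=R^{-1/2},\qquad\tau(y)=\eta\sin(y/\eta).$$
Given $\xi$, let the $\varepsilon_i$ be independent with laws
$$\big(1+\tau(\theta_i)g(x)\big)F(dx).\tag{4.7}$$
Call the resulting law $P_R$. It is stationary and finitely dependent. Its marginal is exactly $F$, because $E\tau(\theta_i)=0$.

**Lemma 4.6** *The coefficients of $P_R$ satisfy*
$$\limsup_{R\to\infty}\alpha(1)\le\frac1{2\pi}\arcsin\frac s{s+2}.$$

*Proof* Constants in this proof depend only on $s$ and $\|g\|_\infty$. It suffices to consider disjoint finite sets $S,T$ and nontrivial events $A\in\mathcal B(S)$, $B\in\mathcal B(T)$. The functions $u=P(A\mid\xi)$ and $u^*=P(B\mid\xi)$ are smooth, take values in $(0,1)$, and depend on finitely many coordinates. Conditional independence gives
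$$P(A\cap B)-P(A)P(B)=\operatorname{Cov}(u,u^*).$$

For a unit vector $w$ in those coordinates, $\partial_wu=E[\mathbf 1_AW\mid\xi]$, where
$$W=\sqrt s\sum_{i\in S}(M_Rw)_i\frac{\tau'(\theta_i)g(\varepsilon_i)}{1+\tau(\theta_i)g(\varepsilon_i)}.$$
Given $\xi$, the summands are independent, centred and bounded by $C/R$. The conditional variance $\varsigma^2$ of $W$ satisfies
$$\varsigma^2\le s\sum_{i\in S}(M_Rw)_i^2+C\eta.$$
For every real $y$, Lemma B gives
$$\partial_wu\le yu+E[(W-y)_+\mid\xi]\le yu+E(\varsigma Z-y)_++C/R,$$
where $Z$ is standard normal. Take $y=\varsigma\Phi^{-1}(1-u)$, and then repeat the argument with $-w$. With $\mathcal I=\Phi'\circ\Phi^{-1}$, we obtain
$$|\partial_wu|\le\varsigma\,\mathcal I(u)+C\eta^2.$$

Set $\tilde u=\eta+(1-2\eta)u$ and $U=\Phi^{-1}(\tilde u)$. The function $\mathcal I$ is concave and symmetric about $1/2$. Hence $\mathcal I(\tilde u)\ge\mathcal I(u)$ and $\mathcal I(\tilde u)\ge\mathcal I(\eta)\ge2\eta\Phi'(0)$. It follows that $|\partial_wU|\le\varsigma+C\eta$ for unit $w$. So, for all $w$,
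$$(\partial_wU)^2\le s\sum_{i\in S}(M_Rw)_i^2+C\eta\|w\|^2.$$
The function $V$ built from $u^*$ obeys the same bound with $T$ in place of $S$.

Since $S$ and $T$ are disjoint and $M_R$ is a contraction, the two quadratic forms add up to at most $s'\|w\|^2$, with $s'=s+2C\eta$. Lemma 4.5 yields
$$|\operatorname{Cov}(u,u^*)|\le\frac1{2\pi(1-2\eta)^2}\arcsin\frac{s'}{s'+2}.$$
This bound is uniform in $S,T,A,B$, and $\eta\to0$. ∎

**Lemma 4.7** *Assume (B2) and (B4), take $F=F_0$, and let $g$ have two bounded derivatives. For every real $\lambda$, the field $P_R$ has information at most $J_R$, where*
$$\lim_{R\to\infty}J_R=\lambda^2+\int(\psi-\lambda\sqrt s\,g)^2f_0.$$

*Proof* Fix $R$. We shift the hidden noise together with the observations, as in the proof of Stam's (1959) inequality. Let $\mu$ be the law of $(\xi,\varepsilon)$ and $\nu$ the law of $(\xi+\lambda\delta,\varepsilon+\delta)$. Their total variation distance is at least $\Delta_{\mathbf n}$.

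With $p(x,\theta)=f_0(x)(1+\tau(\theta)g(x))$, we have
$$\frac{d\nu}{d\mu}=\exp\Big(\lambda\sum\delta_i\xi_i-\frac{\lambda^2}2\sum\delta_i^2\Big)\prod_i\frac{p\big(\varepsilon_i-\delta_i,\ \theta_i-\lambda\sqrt s\,(M_R\delta)_i\big)}{p(\varepsilon_i,\theta_i)}.\tag{4.8}$$
Only $O(N)$ factors differ from one. We expand the product by Le Cam's method (van der Vaart 1998, Theorem 7.2). Write its $i$th factor as $(1+W_i)^2$ with $W_i>-1$, and put
$$\ell_i=-(\partial_x+\lambda\sqrt s\,\partial_\theta)\log p(\varepsilon_i,\theta_i),\qquad e_i=W_i-\tfrac12\delta_i\ell_i.$$

The function $\sqrt{f_0}$ has a derivative in $L^2$, and $(1+\tau g)^{1/2}$ has bounded derivatives up to order two. Therefore
$$\sup_\theta\int\big[\sqrt p(x-y,\theta-z)-\sqrt p(x,\theta)+(y\partial_x+z\partial_\theta)\sqrt p(x,\theta)\big]^2dx=o(y^2+z^2).$$
Since $b$ is Lipschitz and $n_kh\to\infty$, we also have $\|M_R\delta-\delta\|\to0$, while $\|\delta\|^2\to\|b\|_2^2$. Together these facts give $\sum Ee_i^2\to0$.

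Given $\xi$, the $W_i$ are independent, $E[\ell_i\mid\xi]=0$ and $2E[W_i\mid\xi]=-E[W_i^2\mid\xi]$. Thus
$$2\sum W_i=\sum\delta_i\ell_i+2\sum(e_i-E[e_i\mid\xi])-\sum E[W_i^2\mid\xi],$$
and the middle sum tends to zero in $L^2$. By the law of large numbers for finitely dependent stationary fields, both $\sum W_i^2$ and $\sum E[W_i^2\mid\xi]$ tend in probability to $\frac14\|b\|_2^2E\ell_0^2$. Also $\max|W_i|\to0$ in probability, because $E\ell_0^2<\infty$. Expanding the logarithm in (4.8) gives
$$\log\frac{d\nu}{d\mu}=\sum\delta_i(\lambda\xi_i+\ell_i)-\frac12J_R\|b\|_2^2+o_P(1),\qquad J_R=\lambda^2+E\ell_0^2.$$

The field $\lambda\xi_i+\ell_i$ is stationary, finitely dependent and uncorrelated, with variance $J_R$. By Lemma 4.2, the log likelihood ratio tends in law to $N(-\frac12J_R\|b\|_2^2,\,J_R\|b\|_2^2)$. The total variation distance $E_\mu(1-d\nu/d\mu)_+$ therefore tends to $2\Phi(\sqrt{J_R}\|b\|_2/2)-1$. This proves (4.3).

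Finally,
$$\ell_0=\psi(\varepsilon_0)-\frac{\tau(\theta_0)g'(\varepsilon_0)+\lambda\sqrt s\,\tau'(\theta_0)g(\varepsilon_0)}{1+\tau(\theta_0)g(\varepsilon_0)}.$$
As $R\to\infty$, $\tau\to0$ uniformly. Moreover $\tau'(\theta_0)=\cos(\theta_0/\eta)\to1$ in probability, since $\theta_0/\eta$ has variance $s/R$. Bounded convergence gives the stated limit of $J_R$. ∎

*Proof of Theorem 3.1* Write
$$\kappa=\tan^2\Big(\frac\pi4+\pi a\Big)=\frac{1+\sin2\pi a}{1-\sin2\pi a}.$$
Lemma 4.1(b), with $t=1$ and $Z_i=\psi(\varepsilon_i)$ on large squares, gives the upper bound.

For the lower bound we may assume $\int\psi^2dF>0$. If $a>0$, take $0<s<\kappa-1$. Then $s/(s+2)<\sin2\pi a$, so Lemma 4.6 gives $P_R\in\mathcal P(a,\{F\})$ for large $R$. If $a=0$, take $s=0$, which gives independent errors.

The covariances $c_j=E\theta_0\theta_j$ are nonnegative, with $c_0=s/R^2$ and $\sum_jc_j=s$. For $j\ne0$,
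$$E\psi(\varepsilon_0)\psi(\varepsilon_j)=\Big(\int\psi g\,dF\Big)^2R^{-1}e^{-s/R}\sinh(Rc_j)\ge\Big(\int\psi g\,dF\Big)^2e^{-s/R}c_j.$$
Summing and letting $R\to\infty$, we see that the supremum is at least $\int\psi^2dF+s(\int\psi g\,dF)^2$. Now let $g$ tend in $L^2(F)$ to the normalization of $\psi$, and let $s$ tend to $\kappa-1$. ∎

*Proof of Theorem 3.2* Theorem 3.1 and (B4) give $\sigma^2(P)\le\sigma_*^2$ on $\mathcal P(a,\mathcal F)$. By Lemma 4.3, $\sup_Pq(\widehat m,P)\le Q(\sigma_*^2)$.

For the lower bound, choose $s$ as in the preceding proof and take $F=F_0$. Then $P_R\in\mathcal P(a,\mathcal F)$ for large $R$. The functions $g$ allowed in Lemma 4.7 approximate $\psi/\sqrt I$ in $L^2(F_0)$. Take $\lambda=\sqrt{sI}/(1+s)$. As $g\to\psi/\sqrt I$, the limit of $J_R$ tends to
$$\lambda^2+(\sqrt I-\lambda\sqrt s)^2=\frac I{1+s}.$$
By Lemma 4.4, the supremum of $\inf_Tq(T,P_R)$ over the admissible $g$ and $R$ is at least $Q((1+s)/I)$. Let $s$ tend to $\kappa-1$. Since $\inf_Tq(T,P)\le q(\widehat m,P)$, this proves (3.1). ∎

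*Proof of Theorem 3.3* Put $d_l=1-\sin(2\pi\varphi(2^l))$ for $l\ge0$, and $D=\sum_l4^{-l}d_l$. The sequence $d_l$ is nondecreasing and equals $2\sin^2(\pi(1/4-\varphi(2^l)))$. So $D$ is within absolute constants of the series in (i). We write $\widehat M_k$ for the Fourier multiplier of $M_k$.

*Upper bound in (i).* Let $X$ be as in the definition of $\kappa(\varphi)$. Its spectral density $f(\omega)=\sum_jEX_0X_j\,e^{\mathrm ij\cdot\omega}$ is continuous and has average $1$ over $[-\pi,\pi]^2$.

Fix $k=2^l$, and put $Z_j=(M_kX)_{2kj}$ for $j\in\{0,\dots,2p-1\}^2$. These are averages over squares at mutual distances greater than $k$. The sum of $X$ over a square of side $4kp$ is the sum of four translates of $k^2\sum Z_j$. Hence, as $p\to\infty$,
$$E\Big(\sum Z_j\Big)^2\ge p^2k^{-2}(f(0)+o(1)).$$

Group the indices $j$ into $2p^2$ pairs of horizontal neighbours. Give the two members of each pair opposite signs, and average (4.1) over all such choices. Letting $p\to\infty$ gives
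$$4^{-l}d_lf(0)\le4E(Z_{(0,0)}-Z_{(1,0)})^2=\frac4{(2\pi)^2}\int f(\omega)\,|\widehat M_k(\omega)|^2\,|1-e^{2\mathrm ik\omega_1}|^2d\omega.$$
We have $|\widehat M_k(\omega)|\le\min\{1,\pi/(k|\omega_1|)\}$. So the factor multiplying $f$ is at most $C\min\{(k\omega_1)^2,(k\omega_1)^{-2}\}$, and its sum over dyadic $k$ is bounded by an absolute constant. Summing over $l$ gives $Df(0)\le C$.

*Lower bound in (i).* Fix $p\ge1$. Choose $c_0,\dots,c_p\ge0$ with sum $1$ and $c_0+\dots+c_l=d_{l+2}$ for $l<p$. With independent standard Gaussian white noises $\xi^{(l)}$, put
$$G=\sum_{l=0}^p\sqrt{c_l}\,M_{2^l}\xi^{(l)}.$$
This field is finitely dependent. Its long-run variance is $1$, and its variance is $\sum c_l4^{-l}\le16D+4^{-p}$.

Let $S,T$ be finite with $2^k\le d(S,T)<2^{k+1}$, and put $l^*=\min\{p,\max(k-1,0)\}$. The terms with $l\le l^*$ contribute no covariance between $S$ and $T$. Since $|\widehat M_{2^l}|$ is pointwise nonincreasing in $l$, the remaining terms account for at most the fraction $\sum_{l>l^*}c_l$ of the spectral density at every frequency.

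By the Cauchy–Schwarz inequality, linear combinations of $G$ on $S$ and on $T$ therefore have correlation at most
$$\sum_{l>l^*}c_l\le1-d_{k+1}\le\sin\big(2\pi\varphi(d(S,T))\big).$$
By (4.6), $G$ has $\alpha\le\varphi$. Letting $p\to\infty$ gives $\kappa(\varphi)\ge1/(16D)$.

*Part (ii).* The field $\psi(\varepsilon_i)$ has mixing coefficients no larger than those of $\varepsilon$. So $\sigma^2(P)\le\kappa(\varphi)v$, and Lemma 4.3 gives the upper bound.

For the lower bound, take $X$ and $f$ as above, and let $0<\epsilon<1$. Let $P$ be the centred Gaussian field with spectral density $f_\epsilon=w[(1-\epsilon)f+\epsilon]$. Its linear correlations between disjoint sets are no larger than those of $X$. By Lemma 4.1(a) and (4.6), its mixing coefficients are no larger either. Hence $P\in\mathcal P(\varphi,\mathcal F)$.

Let $\Sigma$ be its covariance matrix on $\Lambda_{\mathbf n}$, and let $\hat\delta$ be the Fourier transform of $\delta$. For large $\mathbf n$, the support of $\delta$ lies in $\Lambda_{\mathbf n}$. Then $\Delta_{\mathbf n}=2\Phi(\frac12(\delta^\top\Sigma^{-1}\delta)^{1/2})-1$, and
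$$\delta^\top\Sigma^{-1}\delta=\sup_y\,(2y^\top\delta-y^\top\Sigma y)\le\frac1{(2\pi)^2}\int\frac{|\hat\delta|^2}{f_\epsilon}.$$
For each fixed $j$, $\sum_i\delta_i\delta_{i+j}\to\|b\|_2^2$. So $(2\pi)^{-2}|\hat\delta|^2d\omega$ converges weakly to a point mass $\|b\|_2^2$ at the origin. As $1/f_\epsilon$ is continuous, $P$ has information at most $1/f_\epsilon(0)$. Apply Lemma 4.4, let $\epsilon\to0$, and take the supremum over $X$. ∎

## Appendix

Lemma A is a special case of Theorem 3.1 in Tone (2011); see also Bradley (1992).

**Lemma A** *Let $X$ be a strictly stationary centred field with finite variance. Suppose that the maximal correlation between the $\sigma$-fields of finite sets at distance at least $t$ tends to zero uniformly as $t\to\infty$. As both sides of a rectangle $\Lambda$ tend to infinity, $|\Lambda|^{-1}E(\sum_\Lambda X_i)^2$ has a finite limit $\varsigma^2$, and $|\Lambda|^{-1/2}\sum_\Lambda X_i\xrightarrow{d}N(0,\varsigma^2)$.*

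Lemma B follows from the mean central limit theorem in Goldstein (2010).

**Lemma B** *Let $W$ be a finite sum of independent centred variables, each bounded by $c$ in absolute value, and let $\varsigma^2=EW^2$. If $Z$ is standard normal and $g$ is 1-Lipschitz, then $|Eg(W)-Eg(\varsigma Z)|\le c$.*

Lemma C is the Basic Corollary of Hjort and Pollard (1993).

**Lemma C** *Let $G_n$ be random convex functions on $\mathbf R^p$. Suppose that $G_n(t)=\frac12t^\top\mathbf Ht-t^\top W_n+o_P(1)$ for each $t$, where $\mathbf H$ is positive definite and $W_n=O_P(1)$. Then any measurable minimizer of $G_n$ equals $\mathbf H^{-1}W_n+o_P(1)$.*
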